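# On the Smoothness of the Rate-Distortion Function in the Sampling Interval for Cyclostationary Gaussian Processes with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smoothly the rate-distortion function (RDF) of an asynchronously sampled cyclostationary Gaussian process with finite memory depends on the sampling interval. We show that if the autocorrelation function is Lipschitz in time and of class $C^{3/2}$ in the lag, then at every distortion strictly between zero and the average power, the asynchronous RDF extends to a $C^{3/2}$ function of the sampling interval. No arithmetic, spectral-gap or low-distortion assumption is needed. The exponent $3/2$ cannot be raised, even for infinitely smooth autocorrelation functions. For such functions, under a geometric condition on the water level, the RDF near a synchronous interval contains an explicit chirp of amplitude $h^3$ and phase proportional to $1/h$, where $h$ is the detuning. We also give a smooth source and a set of asynchronous intervals, dense in a range, at each of which the RDF has no second derivative for some distortion level.

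## I. Introduction

A relay or a recorder that compresses a communications signal samples it first. Such signals are modeled as continuous-time (CT) wide-sense cyclostationary (WSCS) processes, and the nature of the sampled process depends on the ratio $\alpha$ of the sampling interval to the period of the statistics. A rational ratio (*synchronous sampling*) gives periodic statistics, while an irrational ratio (*asynchronous sampling*) gives almost periodic statistics. A designer can tune $\alpha$ but cannot control its arithmetic. Moreover, an arbitrarily small change of $\alpha$ eventually displaces the samples by a full period, so it is not a small perturbation of their covariance matrix.

In this work we ask whether the asynchronous RDF nevertheless has a derivative with respect to the sampling interval, and how smooth it is. The question is created by memory: for independent samples, the asynchronous RDF does not depend on $\alpha$ at all.

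The RDF for synchronous sampling follows from the work of Kipnis, Goldsmith and Eldar [2]. Asynchronous sampling was treated in [3] for independent samples, and by Tan, Dabora and Poor [1] for samples with memory. In [4], allowing a bounded delay between blocks, they expressed the asynchronous RDF as a limit superior of synchronous RDFs, for diagonally dominant covariances and low distortion. These works do not address differentiability in $\alpha$.

The covariance matrix of the samples is a quasi-periodic operator, in which $\alpha$ plays the role of a magnetic flux. For related operators it is known that the density of states is weakly continuous in the flux [5], the spectrum is $1/2$-Hölder [6], and the edges of open gaps are Lipschitz [7]. Integrals of *smooth* functions against the density of states are smooth in the flux [8]. A formula for the first derivative is also available under a gap or localization assumption [9]. Reverse water-filling, however, integrates a function with a kink, which may lie anywhere in the spectrum. For functions with a kink, Helffer and Sjöstrand [8] and Becker and Zworski [10] obtained oscillatory expansions near zero flux (the de Haas–van Alphen effect). We know of no earlier sharp regularity estimate for the water-filling integral that holds across all values of the flux.

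**Main Contributions:** For finite-memory Gaussian sources under mean squared-error (MSE) distortion, we show that an autocorrelation function of class $C^s$, with $s$ not an integer, gives an asynchronous RDF of class $C^{\min\{s,3/2\}}$ in $\alpha$, and that this exponent is optimal. The main step is an elementary estimate that holds uniformly over compact ranges of $\alpha$ (Thm. 1). Optimality follows from an expansion for smooth sources near synchronous intervals at which the water level cuts the spectrum in regular contractible curves (Thm. 2). Its proof adapts the method of [8], [10]. For an explicit source, we then show that the exponent is also optimal at individual asynchronous intervals, for suitable distortions (Thm. 3).

**Organization:** Sec. II collects the background, Sec. III states the model, Sec. IV presents and discusses the results, and Sec. V concludes. The proofs of the theorems appear in the appendices.

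## II. Preliminary Background

### A. Notations

Logarithms are natural, $\mathrm i=\sqrt{-1}$, and $\mathbb T=\mathbb R/\mathbb Z$. Matrices are set in sans serif, and $\|\cdot\|$ is the operator norm. A matrix is *$m$-banded* if its $(j,k)$ entry vanishes for $|j-k|>m$. Its norm is then at most $2m+1$ times the largest modulus of an entry. We write $a\lesssim b$ for $a\le Kb$ with a constant $K$, and
$$\Delta^2_\eta f(\alpha)\triangleq f(\alpha+\eta)-2f(\alpha)+f(\alpha-\eta).$$
For non-integer $s$, $C^s$ is the usual Hölder class. For $s\in(0,2)\setminus\{1\}$, a continuous function on a compact interval is in $C^s$ if and only if $|\Delta_\eta^2f|\lesssim\eta^s$ [11, Ch. 2]. Finally, $\bar B_3$ is the odd $1$-periodic function that equals $y^3-\frac32y^2+\frac12y$ on $[0,1]$. Its Fourier series is $-6\sum_{n\ne0}e^{2\pi\mathrm iny}/(2\pi\mathrm in)^3$.

### B. Sampled Wide-Sense Cyclostationary Processes

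**Definition 1 (WSCS processes).** A real zero-mean process $X(t)$ is WSCS with period $T_c$ if its autocorrelation function $c(t,\lambda)\triangleq\mathbb E\{X(t)X(t+\lambda)\}$ is $T_c$-periodic in $t$.

We take $T_c=1$. Sampling with interval $\alpha$ and initial phase $\phi$ produces the sequence $X(\phi+j\alpha)$. In the notation of [1], $\alpha=1/(p+\epsilon)$.

### C. The Rate-Distortion Function

**Definition 2 (RDF).** The RDF at distortion $D$ is the infimum of the rates of sequences of block codes whose per-sample MSE has limit superior at most $D$.

By [1, Thm. 1 and Appendix B], the RDF for a given initial phase is the limit superior, as $l\to\infty$, of the per-sample RDF of the Gaussian vector formed by the first $l$ samples. The latter is given by reverse water-filling over the eigenvalues of its covariance matrix [12, Ch. 10]. If that matrix is singular, the argument of [1] applies to the Karhunen–Loève coefficients of nonzero variance.

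## III. Problem Formulation and Model

Let $X(t)$ be a Gaussian WSCS process. As in [1], we assume that $c$ is continuous, that $|c|\le\beta$, and that the memory is finite: $c(t,\lambda)=0$ for $|\lambda|>\lambda_c$. The average power is $\sigma^2\triangleq\int_0^1c(t,0)\,dt$, and throughout, $0<D<\sigma^2$.

Let $\alpha$ range over a compact interval $\mathcal I\subset(0,\infty)$. Put $m\triangleq\lceil\lambda_c/\min\mathcal I\rceil$ and $B\triangleq(2m+1)\beta$. The covariance matrix
$$\mathsf C(\alpha,\phi)_{j,k}=c\big(\phi+j\alpha,(k-j)\alpha\big),\qquad j,k\in\mathbb Z,$$
is $m$-banded and has spectrum in $[0,B]$. Let $\mathsf C_l(\alpha,\phi)$ be its restriction to $0\le j,k<l$. Define a probability measure $\mu_\alpha$ on $[0,B]$, with mean $\sigma^2$, by
$$\int f\,d\mu_\alpha\triangleq\int_0^1f\big(\mathsf C(\alpha,\phi)\big)_{0,0}\,d\phi .$$
The function $D_\alpha(\theta)\triangleq\int\min\{x,\theta\}\,d\mu_\alpha(x)$ increases strictly until it reaches $\sigma^2$. Hence $D_\alpha(\theta)=D$ has a unique solution $\theta(\alpha,D)\in[D,B]$, the *water level*. We set
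$$R(\alpha,D)\triangleq\frac12\int\log^+\frac{x}{\theta(\alpha,D)}\,d\mu_\alpha(x).\tag{1}$$

**Lemma 1.** *For every $\alpha$ and every continuous $f$,*
$$\frac1l\int_0^1\operatorname{tr}f(\mathsf C_l(\alpha,\phi))\,d\phi\to\int f\,d\mu_\alpha .$$
*The measure $\mu_\alpha$ is weakly continuous in $\alpha$, and $\theta(\alpha,D)$ and $R(\alpha,D)$ are continuous. For irrational $\alpha$, the RDF equals $R(\alpha,D)$ for every initial phase.*

*Proof:* See Appendix A. ∎

The lemma is the standard construction of the density of states [5], and we claim no novelty for it. It contains the phase independence conjectured in [1, Remark 1]. It also identifies $R(\cdot,D)$ as the unique continuous extension of the asynchronous RDF to all $\alpha$. At rational $\alpha$, this extension uses one water level for all phases, and it generally differs from the synchronous RDF at a fixed phase.

Our hypotheses concern the functions $c_d(t,\alpha)\triangleq c(t,d\alpha)$, $d=0,\dots,m$.

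**Definition 3 (Regular sources).** Let $0<\gamma\le1$ and $0<s\le2$. The source is *$(\gamma,s)$-regular* on $\mathcal I$ if, uniformly on $\mathbb R\times\mathcal I$,
$$|c_d(t,\alpha)-c_d(t',\alpha')|\lesssim|t-t'|^\gamma+|\alpha-\alpha'|^\gamma,\qquad|\Delta^2_\eta c_d(t,\cdot)(\alpha)|\lesssim\eta^s.\tag{2}$$

For a synchronous interval $\alpha_0=u/q$, the polyphase power spectral density at phase $x$ and frequency $\xi$ is the Hermitian $q\times q$ matrix
$$\mathsf S(x,\xi)_{a,b}\triangleq\sum_{d\in\mathbb Z}c\big(x+a\alpha_0,(dq+b-a)\alpha_0\big)e^{-2\pi\mathrm id\xi},\qquad0\le a,b<q.$$

**Definition 4 (Closed shorelines).** Let $\theta=\theta(\alpha_0,D)$. The *shoreline* of $(\alpha_0,D)$ is the zero set of $\det(\mathsf S-\theta)$ in $\mathbb T^2$. We call it *closed* if it is nonempty, the gradient of this determinant does not vanish on it, and its components $\Gamma_1,\dots,\Gamma_\nu$ are contractible.

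In that case, near $\Gamma_k$ a simple eigenvalue $e_k(x,\xi)$ crosses $\theta$ with nonzero gradient. Let $A_k$ be the area enclosed by $\Gamma_k$, and let $T_k\triangleq\oint_{\Gamma_k}|\nabla e_k|^{-1}d\ell$. Put $\varsigma_k=1$ if $e_k>\theta$ just inside $\Gamma_k$, and $\varsigma_k=-1$ otherwise.

## IV. Main Theorems and Discussion

**Theorem 1.** *Let the source be $(\gamma,s)$-regular on $\mathcal I$, and fix $D\in(0,\sigma^2)$. Let $\kappa=3\gamma/(1+\gamma)$ if $\gamma>1/2$, and let $\kappa$ be any number in $(0,2\gamma)$ otherwise. Then*
$$|\Delta_\eta^2R(\cdot,D)(\alpha)|\lesssim\eta^{\min\{s,\kappa\}}\qquad\text{whenever }\alpha\pm\eta\in\mathcal I.\tag{3}$$
*In particular, if $\gamma=1$ and $s\ge3/2$, then $R(\cdot,D)\in C^{3/2}(\mathcal I)$.*

*Proof:* See Appendix B. ∎

**Theorem 2.** *Let the $c_d$ be $C^\infty$ for $\alpha$ near $\alpha_0=u/q$, and let $(\alpha_0,D)$ have a closed shoreline. Then there are real constants $b_k$ and a polynomial $P$ of degree at most three such that, as $h\downarrow0$,*
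$$R\Big(\frac{u-h}q,D\Big)=P(h)+\frac{h^3}{12q\theta^2}\sum_{k=1}^{\nu}\frac{\varsigma_k}{T_k^2}\,\bar B_3\Big(\frac{A_k}h+b_k\Big)+O(h^4).\tag{4}$$
*Suppose in addition that all $\varsigma_k$ are equal. Then, for every small $\varepsilon>0$, $R(\cdot,D)$ belongs to no class $C^{s'}[\alpha_0-\varepsilon,\alpha_0]$ with $s'>3/2$, and its derivative has infinite total variation on that interval.*

*Proof:* See Appendix C. ∎

For a concrete source, let $r$ be a $C^\infty$ autocorrelation function with $r(0)=1$ that is positive on $(-1,1)$ and zero elsewhere. The normalized self-convolution of an even bump function is an example. Let $W_1$ and $W_2$ be independent zero-mean stationary Gaussian processes with autocorrelation functions $r(2\lambda)$ and $r(\lambda)$, and put
$$X(t)=\sqrt{3+2\cos2\pi t}\;W_1(t)+W_2(t).\tag{5}$$
This source has finite memory, $c\in C^\infty$, and $\sigma^2=4$.

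**Theorem 3.** *For the source (5):*

*(a) For every rational $\alpha_0\in(\frac12,1)$, all conclusions of Thm. 2 hold for every $D<4$ sufficiently close to $4$.*

*(b) There is a dense set of irrational $\alpha\in(\frac12,1)$ for each of which some $D\in(0,4)$ satisfies*
$$\limsup_{\alpha'\to\alpha}\frac{|R(\alpha',D)-R(\alpha,D)-(\alpha'-\alpha)\,\partial_\alpha R(\alpha,D)|}{|\alpha'-\alpha|^{s'}}=\infty\quad\text{for all }s'>\tfrac32.$$
*In particular, $R(\cdot,D)$ has no second derivative at $\alpha$.*

*Proof:* See Appendix D. ∎

**Corollary 1.** *Let $s>0$ be a non-integer. If $c\in C^s$, then $R(\cdot,D)\in C^{\min\{s,3/2\}}(\mathcal I)$ for every $\mathcal I$ and $D$. The statement is false with any larger exponent.*

*Proof:* Apply Thm. 1, with $\gamma=s$ and $\kappa\ge s$ if $s<1$, and with $\gamma=1$ if $s>1$. Optimality for $s\ge3/2$ follows from Thm. 3.

For $s<3/2$, take a stationary source with autocorrelation function $r(\lambda)(2+w(\lambda))/3$, where $w(\lambda)$ is proportional to $\sum_{n\ge0}2^{-ns}\cos(2^n\lambda)$ and $w(0)=1$. The function $w$ is in $C^s$, and on no interval is it in a higher Hölder class [19]. For $\alpha$ slightly below $1$, only adjacent samples are correlated, with correlation $x=r(\alpha)(2+w(\alpha))/3\in(0,\frac14)$. For $D\le\frac12$ we then have $R=\frac12\log\frac{1+\sqrt{1-4x^2}}{2D}$. This is a smooth function of $x$ with nonzero derivative, so $R$ is no smoother than $w$. ∎

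### A. Discussion

**Remark 1 (The origin of the exponent).** The following intuition guides Appendix B. Locating an eigenvalue within $\delta$ of the water level takes about $1/\delta$ samples. Over such a block, a change $\eta$ in $\alpha$ moves the sampling instants by $\eta/\delta$, so the smallest scale that survives the change is $\delta=\sqrt\eta$. Because the memory is finite, neighboring blocks interact through a matrix of bounded rank. The kink at the water level therefore contributes about $\delta^2$ per block, or $\delta^3=\eta^{3/2}$ per sample.

**Remark 2 (Both memory and cyclostationarity are needed).** If the samples are independent, then $\mu_\alpha$ is the law of $c(\phi,0)$ for uniform $\phi$, and $R$ is constant in $\alpha$. If the source is stationary with $c\in C^2$, then $\mu_\alpha$ is the law of a spectral density that is $C^2$ in $\alpha$. The integrand $F_\theta$ of Appendix B has a Lipschitz derivative, and Step 4 there gives $|\Delta_\eta^2R|\lesssim\eta^2$.

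**Remark 3 (Rough time profiles).** Thm. 1 requires less smoothness in time than it yields in $\alpha$. Trapezoidal variance profiles, as used in [4, Sec. 4], are compatible with the full exponent $3/2$. The RDF remains continuously differentiable whenever $\gamma>1/2$ and $s>1$, although the variance may then be nowhere differentiable. We do not claim that $3\gamma/(1+\gamma)$ is optimal for $\gamma<1$.

## V. Conclusion

For finite-memory cyclostationary Gaussian sources, the asynchronous RDF inherits the Hölder smoothness of the autocorrelation function up to order $3/2$, and in general no further. The obstruction is a chirp near synchronous intervals, whose frequencies are the areas enclosed by the shoreline in the phase-frequency plane. It remains open whether, for a smooth source and a fixed distortion, the RDF is twice differentiable at almost every sampling interval.

## Appendix A: Proof of Lemma 1

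Let $f$ be a polynomial. Then $\varphi(\alpha,\phi)\triangleq f(\mathsf C(\alpha,\phi))_{0,0}$ is continuous, and is $1$-periodic in $\phi$. Since the matrices are banded, $f(\mathsf C_l)_{j,j}=\varphi(\alpha,\phi+j\alpha)$ except for at most $2m\deg f$ indices $j$. Averaging over $\phi$ gives the first claim, and continuity of $\varphi$ gives continuity of $\int f\,d\mu_\alpha$. For irrational $\alpha$, Weyl's equidistribution theorem gives $\frac1l\operatorname{tr}f(\mathsf C_l)\to\int f\,d\mu_\alpha$ for every $\phi$. These statements extend to continuous $f$ by uniform approximation on $[0,B]$.

Since $D_\alpha$ is strictly increasing near $\theta(\alpha,D)$, weak convergence of measures on $[0,B]$ to $\mu_\alpha$ implies convergence of the water levels, and hence of the rates. Together with Sec. II-C, this proves the remaining claims. ∎

## Appendix B: Proof of Thm. 1

Since $R$ is bounded, we may assume that $\eta$ is small. Implied constants depend only on the source, $\mathcal I$, $D$ and the exponents.

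*Step 1: Reduction to a single cut.* Put
$$g_\theta(z)=\tfrac12\Big(\frac z\theta-1-\log\frac z\theta\Big),\qquad F_\theta(x)=\frac x{2\theta}-g_\theta(x)1_{\{x>\theta\}},\qquad L_\alpha(\theta)=\int F_\theta\,d\mu_\alpha.$$
Direct differentiation, followed by comparison with (1), gives
$$\frac{\partial}{\partial\theta}\Big[L_\alpha(\theta)-\frac D{2\theta}\Big]=\frac{D-D_\alpha(\theta)}{2\theta^2},\qquad R(\alpha,D)=\max_{\theta>0}\Big[L_\alpha(\theta)-\frac D{2\theta}\Big].\tag{B.1}$$

Fix $\theta\in[D,B]$, and let $M(\alpha,z)=\int(x-z)^{-1}d\mu_\alpha(x)$. Integrating counterclockwise around the rectangle $[\theta,B+1]+\mathrm i[-1,1]$, we have
$$L_\alpha(\theta)=\frac{\sigma^2}{2\theta}+\oint g_\theta(z)M(\alpha,z)\frac{dz}{2\pi\mathrm i},\qquad D_\alpha(\theta)=\sigma^2+\oint(z-\theta)M(\alpha,z)\frac{dz}{2\pi\mathrm i}.\tag{B.2}$$
Both weights vanish at $z=\theta$, so Cauchy's formula and Fubini's theorem apply even if $\mu_\alpha$ has an atom there. For $z\neq\theta$ on the contour, let $\delta=|\operatorname{Im}z|$ on the left side and $\delta=1$ on the other sides. Then $\operatorname{dist}(z,[0,B])\ge\delta$, $|g_\theta(z)|\lesssim\delta^2$, and $|z-\theta|\lesssim\delta$.

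Let $\mathcal H_l$ be the convex set of real symmetric $m$-banded matrices indexed by $\{-l,\dots,l-1\}$ with spectrum in $[0,B]$. For any matrix $\mathsf H$ with this index set, let $\mathsf H^\circ$ be obtained by deleting the entries that link a negative index to a nonnegative one. This operation preserves $\mathcal H_l$. Define
$$\Phi(\mathsf H)=\operatorname{tr}\big[(\mathsf H-z)^{-1}-(\mathsf H^\circ-z)^{-1}\big],\qquad J_l(\alpha)=\int_0^1\Phi(\mathsf H(\alpha,\phi))\,d\phi,$$
where $\mathsf H(\alpha,\phi)\in\mathcal H_l$ is the restriction of $\mathsf C(\alpha,\phi)$.

Let $t_l=\int_0^1\operatorname{tr}(\mathsf C_l-z)^{-1}d\phi$. Translation invariance of $d\phi$ gives $J_l=t_{2l}-2t_l$. By Lemma 1, $t_l/l\to M$, and hence
$$M(\alpha,z)=t_1+\sum_{l=1,2,4,\dots}\frac{J_l(\alpha)}{2l}.\tag{B.3}$$
The term $t_1$ does not depend on $\alpha$.

Put $N_j=1+\delta|j|$. For a real symmetric $m$-banded matrix $\mathsf E$, let $|\mathsf E|_a=\max_{j,k}|\mathsf E_{j,k}|/N_j^a$.

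**Lemma B.1.** *Uniformly in $l$, $z$ and $\mathsf H\in\mathcal H_l$, and for $a\in\{1,2\}$, the function $\Phi$ and its directional derivatives satisfy*
$$|\Phi(\mathsf H)|\lesssim\delta^{-1},\qquad|\Phi'(\mathsf H)\mathsf E|\lesssim\delta^{-2}|\mathsf E|_1,\qquad|\Phi''(\mathsf H)(\mathsf E,\mathsf E')|\lesssim\delta^{-3}|\mathsf E|_a|\mathsf E'|_{2-a}.$$

*Proof:* Write $\mathsf G=(\mathsf H-z)^{-1}$, $\mathsf G^\circ=(\mathsf H^\circ-z)^{-1}$, $\mathsf V=\mathsf H-\mathsf H^\circ$, and $\mathsf Y=\mathsf G-\mathsf G^\circ=-\mathsf G\mathsf V\mathsf G^\circ$. The matrix $\mathsf V$ is supported on the indices $-m\le j<m$. Thus $\mathsf Y$ has rank at most $2m$ and norm at most $2/\delta$, which proves the first bound.

For the others we use weights, in the spirit of Combes and Thomas [13]. Let $\mathsf N=\operatorname{diag}(N_j)$, and let $\ell_b$ be the space of vectors with norm $\|\mathsf N^bv\|_2$, for $b=0,1,2$. For $b=1,2$, inspection of the entries gives
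$$\|[\mathsf H,\mathsf N^b]\mathsf N^{1-b}\|\lesssim\delta,\qquad\|(\mathsf N^b-\mathsf I)\mathsf V\|\lesssim\delta.$$
Using $(\mathsf H-z)\mathsf Y=-\mathsf V\mathsf G^\circ$ for the second identity, we have
$$\mathsf N^b\mathsf G\mathsf N^{-b}=\mathsf G+\mathsf G[\mathsf H,\mathsf N^b]\mathsf G\mathsf N^{-b},\qquad\mathsf N^b\mathsf Y=\mathsf Y+\mathsf G[\mathsf H,\mathsf N^b]\mathsf Y-\mathsf G(\mathsf N^b-\mathsf I)\mathsf V\mathsf G^\circ.$$
Induction on $b$ gives the first two statements below. The last two follow from the entries.

- $\mathsf G$ and $\mathsf G^\circ$ have norm $\lesssim\delta^{-1}$ on each $\ell_b$.
- $\mathsf Y:\ell_0\to\ell_2$ has norm $\lesssim\delta^{-1}$.
- $\mathsf E,\mathsf E^\circ:\ell_b\to\ell_{b-a}$ have norm $\lesssim|\mathsf E|_a$, for $0\le a\le b\le2$.
- $\mathsf E-\mathsf E^\circ:\ell_0\to\ell_2$ has rank at most $2m$ and norm $\lesssim|\mathsf E|_a$, for $0\le a\le2$.

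Now $\Phi'(\mathsf H)\mathsf E=-\operatorname{tr}[\mathsf G\mathsf E\mathsf G-\mathsf G^\circ\mathsf E^\circ\mathsf G^\circ]$. Likewise, $\Phi''(\mathsf H)(\mathsf E,\mathsf E')$ equals $\operatorname{tr}[\mathsf G\mathsf E\mathsf G\mathsf E'\mathsf G+\mathsf G\mathsf E'\mathsf G\mathsf E\mathsf G]$ minus the same expression with a circle on every factor.

Expand each difference by changing one factor at a time. Every resulting product contains one of $\mathsf Y$, $\mathsf E-\mathsf E^\circ$ or $\mathsf E'-\mathsf E'^\circ$. Move that factor cyclically to the right end. It maps $\ell_0$ to $\ell_2$, and the other factors together lose at most two powers of the weight. The product is therefore an operator on $\ell_0$ of rank at most $2m$ whose norm obeys the claimed bound. So does its trace. ∎

*Step 2: Averaging over the phase.* Let $T=\eta\min\{l,1/\delta\}$ and $\omega=T^\gamma$.

**Lemma B.2.** *Uniformly in $l$ and $z$,*
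$$|J_l(\alpha\pm\eta)-J_l(\alpha)|\lesssim\frac1\delta\min\Big\{1,\frac\omega\delta\Big\},\qquad|\Delta^2_\eta J_l(\alpha)|\lesssim\frac{\eta^s}{\delta^2}+\frac1\delta\min\Big\{1,\frac{\omega^2}{\delta^2}\Big\}.$$

*Proof:* Both left sides are $\lesssim\delta^{-1}$ by Lemma B.1. Let $\mathsf E_\pm=\mathsf H(\alpha\pm\eta,\phi)-\mathsf H(\alpha,\phi)$. Since $\eta\le T$ and $|j|\eta\le TN_j$, (2) gives $|\mathsf E_\pm|_1\lesssim\omega$. The first claim follows from the mean value inequality. Taylor's formula on $\mathcal H_l$ gives
$$\Delta^2_\eta J_l(\alpha)=\int_0^1\Phi'(\mathsf H(\alpha,\phi))(\mathsf E_++\mathsf E_-)\,d\phi+O(\delta^{-3}\omega^2).\tag{B.4}$$

Index the entries on and above the diagonal by $e=(j,d)$, $0\le d\le m$, and write
$$\Phi'(\mathsf H(\alpha,\phi))\mathsf E=\sum_eW_e(\phi)\,\mathsf E_{j,j+d}.$$
By (2), $|\mathsf H(\alpha,\phi+\tau)-\mathsf H(\alpha,\phi)|_0\lesssim|\tau|^\gamma$. Apply Lemma B.1 with $a=2$, choosing the signs of the entries of $\mathsf E$ separately for the real and imaginary parts. This yields
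$$\sum_e|W_e(\phi)|\lesssim\delta^{-2},\qquad\sum_eN_j^2\,|W_e(\phi+\tau)-W_e(\phi)|\lesssim\delta^{-3}|\tau|^\gamma.\tag{B.5}$$

We need a version of the second bound in which the shift depends on $e$. The function $\rho_e(\tau)=\int_0^1|W_e(\phi+\tau)-W_e(\phi)|\,d\phi$ is even and subadditive. Let $\bar\rho_e$ be its mean on $[0,T]$. For $0\le\tau\le T$, averaging $\rho_e(\tau)\le\rho_e(v)+\rho_e(\tau-v)$ over $v\in[0,T]$ gives $\rho_e(\tau)\le3\bar\rho_e$. Since $|j|\eta\le TN_j$, subadditivity gives $\rho_e(j\eta)\le6N_j\bar\rho_e$. By (B.5),
$$\sum_eN_j\,\rho_e(j\eta)\lesssim\sum_eN_j^2\,\bar\rho_e\lesssim\delta^{-3}\omega.\tag{B.6}$$

For $e=(j,d)$, put $v_0(\phi)=c_d(\phi+j\alpha,\alpha)$ and $v_\pm(\phi)=c_d(\phi+j\alpha,\alpha\pm\eta)$. The corresponding entry of $\mathsf E_++\mathsf E_-$ is $v_+(\phi+j\eta)+v_-(\phi-j\eta)-2v_0(\phi)$. By periodicity, its integral against $W_e$ equals
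$$\int_0^1W_e\,(v_++v_--2v_0)\,d\phi+\int_0^1\big[W_e(\phi-j\eta)-W_e(\phi)\big]\big[v_+(\phi)-v_-(\phi-j\eta)\big]d\phi.$$
By (2) and (B.5), the first terms sum to $O(\delta^{-2}\eta^s)$. The last bracket is $O(\omega N_j)$, so by (B.6) the second terms sum to $O(\delta^{-3}\omega^2)$. Substitution in (B.4) completes the proof. ∎

*Step 3: Summing over scales.* All sums over $l$ run over powers of two. By (B.2), (B.3) and Lemma B.2,
$$|\Delta_\eta^2L_\alpha(\theta)|\lesssim\eta^s+\eta^{2\gamma}+\int_0^1\delta\,\Sigma(\delta)\,d\delta,\qquad\Sigma(\delta)\triangleq\sum_l\frac1l\min\Big\{1,\frac{\omega^2}{\delta^2}\Big\},$$
where the difference is taken in $\alpha$.

Suppose that $\gamma>1/2$. Using $\omega\le(\eta l)^\gamma$ and summing geometric series on both sides of $l=\delta^{1/\gamma}/\eta$ gives $\Sigma(\delta)\lesssim\eta\,\delta^{-1/\gamma}$. Using only the second term of the minimum and summing on both sides of $l=1/\delta$ gives $\Sigma(\delta)\lesssim\eta^{2\gamma}\delta^{-1-2\gamma}$. Split the integral at $\delta_0=\eta^{\gamma/(1+\gamma)}$. It is then
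$$\lesssim\eta\,\delta_0^{2-1/\gamma}+\eta^{2\gamma}\delta_0^{1-2\gamma}=2\eta^{3\gamma/(1+\gamma)}.$$

If $\gamma\le1/2$, then $\kappa<1$, and $\min\{1,x^2\}\le x^{\kappa/\gamma}$ gives $\Sigma(\delta)\lesssim\eta^\kappa\delta^{-\kappa/\gamma}$. The integral is again $O(\eta^\kappa)$. In both cases $\kappa<2\gamma$, so
$$|\Delta^2_\eta L_\alpha(\theta)|\lesssim\eta^s+\eta^\kappa.\tag{B.7}$$
Similarly, the first bound of Lemma B.2 and $\min\{1,x\}\le x^{\kappa/(2\gamma)}$ give
$$|D_{\alpha\pm\eta}(\theta)-D_\alpha(\theta)|\lesssim\eta^\gamma+\sum_l\frac{(\eta l)^{\kappa/2}}l\int_0^1\delta^{-\kappa/(2\gamma)}d\delta\lesssim\eta^{\kappa/2}.\tag{B.8}$$

*Step 4: Fixing the distortion.* Take $\theta=\theta(\alpha,D)$ and $\theta_\pm=\theta(\alpha\pm\eta,D)$. By (B.8) and monotonicity, $|D_{\alpha\pm\eta}(\vartheta)-D|\lesssim\eta^{\kappa/2}$ for all $\vartheta$ between $\theta$ and $\theta_\pm$. For such $\vartheta$ and small $\eta$, the right derivative of $D_{\alpha\pm\eta}$ is
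$$\mu_{\alpha\pm\eta}\big((\vartheta,B]\big)\ge\frac{\sigma^2-D_{\alpha\pm\eta}(\vartheta)}B\ge\frac{\sigma^2-D}{2B}.$$
Hence $|\theta_\pm-\theta|\lesssim\eta^{\kappa/2}$. Integrating the first identity of (B.1) from $\theta$ to $\theta_\pm$ gives
$$R(\alpha\pm\eta,D)=L_{\alpha\pm\eta}(\theta)-\frac D{2\theta}+O(\eta^\kappa).$$
Together with (B.7), this proves (3). ∎

## Appendix C: Proof of Thm. 2

We follow the strategy of [8], [10]: near the water level, $\mu_\alpha$ is replaced by a sum over Bohr–Sommerfeld levels.

A *symbol* is a smooth matrix function on $\mathbb R^2$, bounded with all its derivatives, that has an expansion $a\sim a_0+ha_1+\cdots$ in this class. Let $\operatorname{Op}(a)$ be its Weyl quantization with phase $e^{2\pi\mathrm i(x-y)\xi/h}$. Composition of operators corresponds to a product $\#$, which is local on expansions. We write $\equiv$ for equality up to $O(h^\infty)$ in trace norm, and use three standard facts.

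**(S1)** [14, Chs. 7, 9] If $a$ has compact support, then $\operatorname{Tr}[\operatorname{Op}(a)\operatorname{Op}(b)]=h^{-1}\int\operatorname{tr}(ab)$. A finite sum of products of quantized symbols, each product having a compactly supported factor, is $\equiv0$ if its expansion vanishes.

**(S2)** [14, Chs. 8, 9] If $a$ is Hermitian and $\psi\in C_c^\infty(\mathbb R)$, then $\psi(\operatorname{Op}a)$ is a quantized symbol, with remainders controlled by finitely many derivatives of $\psi$. Its expansion is obtained by inserting the formal $\#$-inverse of $a-z$ into the Helffer–Sjöstrand formula. The expansion is therefore local, respects direct sums and $\#$-unitary conjugation, and vanishes where $a_0$ has no eigenvalue in $\operatorname{supp}\psi$. If $a$ is scalar and equals, outside a compact set, a constant lying above or below $\operatorname{supp}\psi$, then up to $\equiv$ the symbol may be taken compactly supported.

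**(S3)** [15], [16] Let $a$ be real, scalar, and constant outside a compact set. Let $I$ be a compact interval such that $a_0^{-1}(I)$ is a compact annulus without critical points. Then there is a function $\mathcal A_h=\sum_{n=0}^3h^n\mathcal A^{(n)}$, smooth on $I$, such that the eigenvalues of $\operatorname{Op}(a)$ in compact subsets of the interior of $I$, with multiplicity, are $\mathcal A_h^{-1}(nh)+O(h^4)$, $n\in\mathbb Z$. Here $\mathcal A^{(0)}(E)$ is the area enclosed by $a_0^{-1}(E)$, taken with the sign that makes it increasing.

*Step 1: A trace formula.* Let $\alpha=(u-h)/q$ and $\mathsf M_d(x)_{a,b}=c(x+a\alpha,(dq+b-a)\alpha)$. On $L^2(\mathbb R;\mathbb C^q)$, define
$$(\mathcal Sv)(x)=\sum_d\mathsf M_d(x)\,v(x-dh).$$
Identify $v_a(x-nh)$ with coordinate $nq+a$. Since $q\alpha=u-h$, the operator $\mathcal S$ acts on the coset $x-h\mathbb Z$ as $\mathsf C(\alpha,x)$. It is therefore self-adjoint with spectrum in $[0,B]$. Its Weyl symbol is $\mathsf S_h=\sum_d\mathsf M_d(x+dh/2)e^{-2\pi\mathrm id\xi}$, with leading term $\mathsf S$.

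Lift each $\Gamma_k$ to a Jordan curve in $\mathbb R^2$, and surround it by a thin annulus $U_k$ bounded by level curves of $e_k$. Choose $\chi\in C_c^\infty(\mathbb R^2)$ whose $\mathbb Z^2$-translates sum to one, with $\chi=1$ on every $U_k$ and $\chi=0$ on their nonzero translates. Then
$$\int f\,d\mu_\alpha=\frac hq\operatorname{Tr}\big[\operatorname{Op}(\chi)f(\mathcal S)\big].\tag{C.1}$$
Indeed, for a polynomial $f$, (S1) shows that the right side is $1/q$ times the mean over $\mathbb T^2$ of the trace of the symbol of $f(\mathcal S)$. This mean is $\sum_{a=0}^{q-1}\int_0^1f(\mathsf C(\alpha,x))_{a,a}\,dx$. The identity extends to continuous $f$ because $\operatorname{Op}(\chi)$ is trace class.

*Step 2: Reduction to scalar operators.* Choose a small compact interval $I$ around $\theta$ with the following property: $\mathsf S$ has an eigenvalue in $I$ only on the compact annuli $Z_k=\{e_k\in I\}\subset U_k$ and their translates, and there $e_k$ is the only such eigenvalue. Fix a smaller compact interval $I'$ around $\theta$ in the interior of $I$.

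**Lemma C.1.** *There are symbols $a_k$ satisfying (S3) on $I$, with leading term $e_k$ near $Z_k$, such that for every continuous $f$ supported in $I'$,*
$$\int f\,d\mu_\alpha=\frac hq\sum_k\operatorname{Tr}f(\operatorname{Op}a_k)+O(h^\infty)\int(1+|t|)|\hat f(t)|\,dt.\tag{C.2}$$

*Proof:* On $U_k$ there is a formal $\#$-unitary $w_k$ such that $w_k^*\#\mathsf S_h\#w_k=a_k\oplus a_k'$, where $a_k$ is real and scalar with leading term $e_k$. This is the usual block decoupling [17]. One starts from a smooth unitary matrix function that separates $e_k$, which exists because complex vector bundles over an annulus are trivial, and normalizes it to be $\#$-unitary. The off-diagonal blocks are then removed one order at a time, using the fact that $e_k$ is a simple eigenvalue.

Sum these series asymptotically. Extend $a_k$ from a neighborhood of $Z_k$ to $\mathbb R^2$ so that it is constant on each of the two components of the complement of $U_k$, and its leading term lies in $I$ only on $Z_k$. Put $\mathcal P_k=\operatorname{Op}(a_k)$. Let $\mathcal V_k$ quantize the first column of $w_k$, multiplied by a cutoff in $C_c^\infty(U_k)$ that equals one near $Z_k$.

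Choose $\psi\in C_c^\infty(\operatorname{int}I)$ with $\psi=1$ on $I'$, and put $\mathcal Q_k=\psi(\mathcal P_k)\mathcal V_k^*$. Comparing expansions by (S1) and (S2), we get
$$\operatorname{Op}(\chi)\psi(\mathcal S)\equiv\sum_k\mathcal V_k\mathcal Q_k,\qquad\mathcal Q_k\mathcal S\equiv\mathcal P_k\mathcal Q_k,\qquad\mathcal Q_k\mathcal V_k\equiv\psi(\mathcal P_k).$$
By Duhamel's formula, $\mathcal Q_ke^{\mathrm it\mathcal S}-e^{\mathrm it\mathcal P_k}\mathcal Q_k$ has trace norm $O(|t|h^\infty)$. By Fourier inversion, we may thus replace $\mathcal Q_kf(\mathcal S)$ with $f(\mathcal P_k)\mathcal Q_k$ within the error in (C.2). Since $f=\psi f$, within the same error,
$$\operatorname{Tr}[\operatorname{Op}(\chi)f(\mathcal S)]\approx\sum_k\operatorname{Tr}[\mathcal V_k\mathcal Q_kf(\mathcal S)]\approx\sum_k\operatorname{Tr}[f(\mathcal P_k)\mathcal Q_k\mathcal V_k]\approx\sum_k\operatorname{Tr}f(\mathcal P_k).$$
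Now use (C.1). ∎

*Step 3: Summing over the levels.* Choose $\psi_0\in C_c^\infty(\operatorname{int}I')$ equal to one near $\theta$. All estimates below are uniform for $\vartheta$ in a small neighborhood of $\theta$.

The function $(1-\psi_0)F_\vartheta$ is smooth in $(x,\vartheta)$, and may be cut off outside a neighborhood of $[0,B]$. By (C.1), (S1) and (S2), its integral against $\mu_\alpha$ is a cubic polynomial in $h$, with coefficients smooth in $\vartheta$, plus $O(h^4)$.

The function $f=\psi_0F_\vartheta$ is $C^1$ and piecewise smooth, and $f''$ jumps by $-1/(2\vartheta^2)$ at $\vartheta$. Thus $\hat f(t)=O(|t|^{-3})$, and the error in (C.2) is $O(h^\infty)$. Let $\mathcal A_{k,h}$ be given by (S3), and let $G=f\circ\mathcal A_{k,h}^{-1}$, extended by zero. There are $O(1/h)$ relevant eigenvalues, so Poisson summation gives
$$h\operatorname{Tr}f(\mathcal P_k)=h\sum_nG(nh)+O(h^4)=\sum_n\hat G(n/h)+O(h^4),$$
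where $\hat G(t)=\int G(v)e^{-2\pi\mathrm itv}dv$. The term $\hat G(0)=\int\psi_0F_\vartheta\,\mathcal A_{k,h}'\,dx$ is smooth in $(h,\vartheta)$, as one sees by splitting the integral at $\vartheta$. Four integrations by parts give
$$\hat G(t)=-\frac1{2\vartheta^2\mathcal A_{k,h}'(\vartheta)^2}\cdot\frac{e^{-2\pi\mathrm it\mathcal A_{k,h}(\vartheta)}}{(2\pi\mathrm it)^3}+O(t^{-4}).$$
Summing over $n\ne0$, we obtain a function $\Lambda$, smooth up to $h=0$, such that
$$L_\alpha(\vartheta)-\frac D{2\vartheta}=\Lambda(h,\vartheta)-\frac{h^3}{12q\vartheta^2}\sum_k\frac{\bar B_3\big(\mathcal A_{k,h}(\vartheta)/h\big)}{\mathcal A_{k,h}'(\vartheta)^2}+O(h^4).\tag{C.3}$$

*Step 4: Maximizing over the water level.* By Lemma 1, $\Lambda(0,\vartheta)=L_{\alpha_0}(\vartheta)-D/(2\vartheta)$. By (B.1), this function has a maximum at $\theta$, with second derivative $-\mu_{\alpha_0}((\theta,B])/(2\theta^2)<0$. Hence $\Lambda(h,\cdot)$ is uniformly strictly concave near $\theta$, with a maximizer $\vartheta(h)$ that is smooth in $h$.

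The oscillating term in (C.3) has Lipschitz constant $O(h^2)$ in $\vartheta$. Moving a distance $x$ from $\vartheta(h)$ therefore increases (C.3) by at most $-k_0x^2+O(h^2x+h^4)$, for some $k_0>0$. Since $\theta(\alpha,D)\to\theta$, it follows that
$$\theta(\alpha,D)=\vartheta(h)+O(h^2),\tag{C.4}$$
and that $R(\alpha,D)$ equals (C.3) evaluated at $\vartheta(h)$, up to $O(h^4)$. Finally,
$$\mathcal A_{k,h}(\vartheta(h))/h=-\varsigma_k\,(A_k/h+b_k)+O(h)$$
for a constant $b_k$, and $\mathcal A'_{k,h}(\vartheta(h))=T_k+O(h)$ by the coarea formula. Since $\bar B_3$ is odd and Lipschitz, (4) follows, with $P$ the cubic Taylor polynomial of $\Lambda(h,\vartheta(h))$.

*Step 5: Loss of smoothness.* Write the oscillating term of (4) as $h^3\Psi(1/h)$. If all $\varsigma_k$ agree, then all jumps of $\Psi''$ have the same sign, so $\Psi$ is not affine. Thus $\Delta^2_{y_0}\Psi\not\equiv0$ for some $y_0>0$. This function is almost periodic. Its modulus is therefore bounded below by a positive constant along a sequence $y_n\asymp n$, $n\ge1$, with spacings greater than $3y_0$.

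Put $h=1/y_n$. Since $1/(h\pm y_0h^2)=y_n\mp y_0+O(h)$, (4) gives, for large $n$,
$$|\Delta_\eta^2R(\cdot,D)(\alpha)|\gtrsim h^3\asymp\eta^{3/2}\qquad\text{at }\alpha=\frac{u-h}q,\quad\eta=\frac{y_0h^2}q.\tag{C.5}$$
This excludes $C^{s'}$ for $s'>3/2$. It also shows that $\partial_\alpha R$, which exists by Thm. 1, varies by $\gtrsim h^3/\eta\asymp1/n$ on $[\alpha-\eta,\alpha+\eta]$. These intervals are disjoint for large $n$, so the total variation is infinite. ∎

## Appendix D: Proof of Thm. 3

For $\alpha\in(\frac12,1)$, the matrix $\mathsf C(\alpha,\phi)$ is tridiagonal. Its diagonal entries are $4+2\cos2\pi(\phi+j\alpha)$, and its off-diagonal entries are $r(\alpha)\in(0,1)$. For $\alpha_0=u/q$ in lowest terms and $r_0=r(\alpha_0)$, Chambers' formula [18] states that
$$\det\big(E-\mathsf S(x,\xi)\big)=\Pi(E)-t(x,\xi),\qquad t(x,\xi)=2\cos2\pi qx+2r_0^q\cos2\pi\xi,$$
where $\Pi$ is a monic polynomial of degree $q$.

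For every value of $t$, all $q$ roots in $E$ are real. The ordered eigenvalues therefore sweep $q$ intervals, called *bands*, with disjoint interiors. Each band is mapped monotonically by $\Pi$ onto the range of $t$. By (C.1) and Lemma 1, letting $h\to0$, the measure $\mu_{\alpha_0}$ is the eigenvalue distribution of $\mathsf S$ over $\mathbb T^2$. Each band thus has mass $1/q$.

Call $(\alpha_0,D)$ *good* if
$$2-2r_0^q<\Pi(\theta(\alpha_0,D))<2+2r_0^q.$$
These bounds are the two largest critical values of $t$. For a good pair, the shoreline consists of $q$ regular ovals around the maxima of $t$. They have equal signs $\varsigma_k$, because the eigenvalue is the same monotone function of $t$ near each of them. So all conclusions of Thm. 2 hold at good pairs. Note that every band contains the water level of a good pair.

*Part (a).* As $D\uparrow4$, the water level increases to the top of the highest band, where $\Pi=2+2r_0^q$. Hence $(\alpha_0,D)$ is good for $D$ close to $4$.

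*Part (b).* Let $\mathcal O_n$ be the set of pairs $(\alpha,D)$ with the following property: for some $\varrho<1/n$, there are three equally spaced points in $(\alpha-\varrho,\alpha+\varrho)$ at which the second difference of $R(\cdot,D)$ exceeds $\varrho^{3/2+1/n}$ in modulus. This set is open. We claim that every neighborhood of a good pair $(\alpha_0,D_0)$ contains good pairs in $\mathcal O_n$ with arbitrarily large denominators.

Take a small $h$ satisfying (C.5) at $\alpha=(u-h)/q$. By (C.4), the continuous function
$$h'\mapsto\frac1{h'}\,\mathcal A_{1,h'}\Big(\theta\big(\tfrac{u-h'}q,D_0\big)\Big)$$
equals $-\varsigma_1A_1/h'+O(1)$. It therefore takes an integer value at some $h'=h+O(h^2)$. Put $\alpha_1=(u-h')/q$. By (S3), the operator $\mathcal P_1$ with parameter $h'$ has an eigenvalue within $O(h^4)$ of $\theta(\alpha_1,D_0)$.

Let $0\le f\le1$ be a smooth bump of fixed shape, scaled to width $h^4$, that equals one at this eigenvalue. The integral in the error term of (C.2) is $O(h^{-4})$, so $\int f\,d\mu_{\alpha_1}>0$ for small $h$.

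Now choose a rational $\alpha_2$ close to $\alpha_1$, with a large denominator $q_2$. By weak continuity, $\int f\,d\mu_{\alpha_2}>2/q_2$, so the interval supporting $f$ contains a whole band of $\alpha_2$. It thus contains the water level of a good pair $(\alpha_2,D_2)$. Since $D_\alpha(\theta)$ is $1$-Lipschitz in $\theta$ and continuous in $\alpha$, we have $D_2=D_0+O(h^4)$ once $\alpha_2$ is close enough to $\alpha_1$.

By (B.1), $R$ is locally Lipschitz in $D$, uniformly in $\alpha$. Hence (C.5) remains true with $D_2$ in place of $D_0$. Its three points lie within $O(h^2)$ of $\alpha_2$, so $(\alpha_2,D_2)\in\mathcal O_n$ for small $h$. This proves the claim.

Starting from any neighborhood of a good pair, the claim produces nested compact rectangles, the $n$-th of which is centered at a good pair, lies in $\mathcal O_n$, and contains no rational $\alpha$ with denominator at most $n$. A point $(\alpha,D)$ of their intersection has irrational $\alpha$ and lies in every $\mathcal O_n$.

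If the limit superior in (b) were finite for some $s'>3/2$, then all second differences within distance $\varrho$ of $\alpha$ would be $O(\varrho^{s'})$. This contradicts membership in $\mathcal O_n$ for large $n$. By (a), the construction can start at any rational in $(\frac12,1)$, so the resulting irrational values are dense. ∎
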